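# Size Lower Bounds for Quadratic and Semidefinite Relaxations of Metric Labeling with a Fixed Feasible Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds are proved on the size of convex quadratic and semidefinite relaxations of MAP estimation. They apply when the feasible set depends only on the graph $G=(V,E)$ and the number of labels $k$, and the objective equals the energy at every labeling. Let $W$ be the sum of the ranges of the edge potentials. For binary metric labeling, the convex program of Ravikumar and Lafferty has additive gap $W/4$ using only node variables. On every graph, any smaller constant is shown to require size $\Omega(|E|)$, the order at which the linear relaxation is already exact. With $k$ labels and the metric given as input, gap $W/100$ requires size $\Omega(|E|k^2)$, which again matches the linear relaxation up to a constant factor. For gap $\lambda W$ with $1\le\lambda\le c\sqrt k$, the optimal size is shown to be $|E|k^2/\lambda^2$, up to a constant factor on graphs of bounded degree and a squared logarithm in general.

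## 1. Introduction

Convex relaxation is a standard way to approximate the maximum a posteriori (MAP) labeling of a Markov random field, and the size of the relaxation often decides whether it can be used. For $n$ nodes, $|E|$ edges and $k$ labels, the usual linear program (LP) has on the order of $|E|k^2$ variables (Chekuri et al., 2005; Wainwright et al., 2005). Ravikumar and Lafferty (2006) gave a convex quadratic program (QP) with only $kn$ variables, together with an additive guarantee. It is natural to ask how much better the guarantee could be with a different objective, or with a moderate number of extra variables.

Several specific improvements have been studied. The best diagonal shift for making a binary QP convex can be found by semidefinite programming (Billionnet & Elloumi, 2007). Kumar et al. (2009) showed that the LP dominates the Ravikumar–Lafferty program and a family of second-order cone programs. These results do not cover arbitrary auxiliary variables. For exact formulations, Gouveia, Robinson and Thomas (2013) proved that the size of a semidefinite lift of a polytope exceeds its dimension. Their argument uses zeros of the slack matrix, which disappear once any additive error is allowed. Lee, Raghavendra and Steurer (2015) proved lower bounds that tolerate error, and Kothari and Lin (2026) obtained nearly exponential bounds for hard constraint satisfaction problems. Separating $n$ from $n^2$ calls for a finer estimate. For the matrix that arises here with two labels on the complete graph, Theorem 1.8 of Lee et al. gives a lower bound of order $(n/\log n)^{1/2}$.

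In this paper, we consider all convex quadratic and semidefinite relaxations whose feasible set is fixed before the potentials are given, and whose objective agrees with the energy on labelings. Both the LP and the QP have this form. We measure the gap between the relaxed value and the MAP value in units of $W$, the sum of the ranges of the edge potentials. For binary metric labeling, the Ravikumar–Lafferty program has gap $W/4$, and we show that improving this constant requires size $\Omega(|E|)$ on every graph. When the metric on $k$ labels is part of the input, gap $W/100$ requires size $\Omega(|E|k^2)$. Neither bound loses a logarithmic factor. The method also gives, for each fixed $r\ge2$, strictly positive pattern matrices of positive semidefinite rank $\Theta(n^r)$, for which the bound of Lee et al. is $\Omega((n/\log n)^{(r-1)/2})$. Finally, for gaps between $W$ and a small multiple of $\sqrt k\,W$, we determine the optimal size up to a factor $O(\log^2(|E|k))$, and up to a constant on graphs of bounded degree.

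Section 2 defines the relaxations and relates them to matrix factorizations. Section 3 proves the two bounds for small gaps. Section 4 treats larger gaps, and Section 5 concludes.

## 2. Notation and Background

Let $G=(V,E)$ be a simple graph with $n$ nodes, none of them isolated. A labeling $x$ gives each node one of $k\ge2$ labels. An instance $\theta$ specifies the energy

$$f_\theta(x)=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t).$$

We write

$$\mathrm{MAP}(\theta)=\max_x f_\theta(x),\qquad W(\theta)=\sum_{(s,t)\in E}\big(\max\theta_{st}-\min\theta_{st}\big).$$

In a *metric labeling* instance, $\theta_{st}=-w_{st}\,d$ for weights $w_{st}\ge0$ and a metric $d$ on the labels. The node potentials are arbitrary. In a *Potts* instance, all nonzero distances equal one.

We abbreviate positive semidefinite as psd, and write $\|\cdot\|_F$ for the Frobenius norm. The *psd rank* of a nonnegative matrix is the least $D$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$ with psd matrices of order $D$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

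### 2.1. Convex Relaxations

A *relaxation* for $(G,k)$ consists of the following.

1. A feasible set $K=\{z\in\mathcal A: L(z)\succeq0\}$, where $\mathcal A$ is an affine subspace of a Euclidean space and $L$ is an affine map to symmetric matrices of order $N_1$.
2. A point $z(x)\in K$ for each labeling $x$.
3. For each instance $\theta$ under consideration, an objective $Q_\theta$ with $Q_\theta(z(x))=f_\theta(x)$ for all $x$. It is the sum of an affine function and a concave quadratic function of the first $N_2$ coordinates.

Only the objective depends on $\theta$, and that dependence need not be efficiently computable. The *size* is $N=N_1+N_2\ge1$. Taking $L$ diagonal shows that the size of a linear or convex quadratic program is at most its number of variables plus its number of inequalities. Thus the standard LP has size $O(|E|k^2)$, and the Ravikumar–Lafferty program has size at most $2kn$.

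The relaxation has *gap $\lambda W$* on a class of instances if every $\theta$ in the class satisfies

$$\sup_{z\in K}Q_\theta(z)\le \mathrm{MAP}(\theta)+\lambda W(\theta).$$

Any guarantee proved by comparing a rounded labeling with the relaxed value, including Theorem 3.3 of Ravikumar and Lafferty (2006), bounds this gap.

We need one direction of the factorization theorem (Yannakakis, 1991; Fiorini et al., 2012; Gouveia, Parrilo & Thomas, 2013), adapted to quadratic objectives.

**Lemma 2.1.** *For a relaxation of size $N$, there are psd matrices $A_x$ of order $D=N+1$ with the following property. Whenever $u\ge\sup_KQ_\theta$, there is a psd matrix $B$ with $u-f_\theta(x)=\operatorname{tr}(A_xB)$ for all $x$.*

*Proof.* Replace $\mathcal A$ by the affine hull of $K$, and take $z^\circ$ in the relative interior of $K$. The kernel of $L(z^\circ)$ lies in the kernel of $L(z)$ for every $z\in K$, and hence for every $z\in\mathcal A$. After restricting $L$ to the orthogonal complement of this kernel, Slater's condition holds. Lagrangian duality then gives $Y\succeq0$ such that

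$$g(z)=u-Q_\theta(z)-\operatorname{tr}(YL(z))\ge0\quad\text{on }\mathcal A.$$

Let $\bar z=(1,z_1,\dots,z_{N_2})$. Along any line in $\mathcal A$ on which $\bar z$ is fixed, $g$ is affine and nonnegative, and therefore constant. So $g$ is a nonnegative quadratic function of $\bar z$ on an affine space, and equals $\bar z^\top Y'\bar z$ for some $Y'\succeq0$. Take $A_x=L(z(x))\oplus\bar z(x)\bar z(x)^\top$ and $B=Y\oplus Y'$. □

Since $N\ge D/2$, it suffices to bound $D$ from below.

## 3. Relaxations with Small Gap

We first record what node variables achieve. For binary metric labeling, take $d(0,1)=1$ and let $p_s\in[0,1]$ relax the indicator of $x_s=1$. The diagonally dominant shift of Ravikumar and Lafferty adds $\sum_t w_{st}\,p_s(1-p_s)$ at each node $s$, giving the objective

$$\sum_s\big[(1-p_s)\theta_s(0)+p_s\theta_s(1)\big]-\sum_{(s,t)\in E}w_{st}(p_s-p_t)^2. \tag{1}$$

Their theorem bounds the gap by $W/2$. Standard threshold rounding halves this bound.

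**Proposition 3.1.** *The program (1) has gap $W/4$ on binary metric labeling.*

*Proof.* Draw $\tau$ uniformly from $[0,1]$ and set $x_s=1$ when $p_s\ge\tau$. The node terms are preserved in expectation. An edge with $|p_s-p_t|=\delta$ loses $w_{st}(\delta-\delta^2)\le w_{st}/4$. □

The LP is exact on these instances. We will show that no constant below $1/4$ is possible until the size is a constant fraction of the LP's size.

### 3.1. Compressing a Factorization

The idea is to reveal the labels one at a time. Revealing a typical label changes the conditional mean of $A_x$ appreciably in only about $D/n$ directions. We restrict to those directions and repeat, which leaves about $D/|E|$ directions for a typical edge. This is a robust counterpart of the dimension argument of Gouveia, Robinson and Thomas (2013). Directions are counted with a log-determinant potential, a device familiar from online learning (Hazan et al., 2007).

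**Lemma 3.2.** *Let $A$ be a psd matrix depending on independent, finitely valued random variables $x_1,\dots,x_n$. Suppose $\bar A=\mathbb EA$ has rank at most $D$, and let $\eta>0$. On the range of $\bar A$, define*

$$M_s=\mathbb E[A\mid x_1,\dots,x_s]+\eta\bar A,\qquad \Gamma_s=M_{s-1}^{-1/2}M_sM_{s-1}^{-1/2}.$$

*Then $\sum_s\mathbb E\|\Gamma_s^{1/2}-I\|_F^2\le D\log(1+1/\eta)$.*

*Proof.* The range of $\bar A$ contains that of $A$ almost surely, and each $M_s$ is positive definite on it. For $t>0$, the bound $\log t\le2(\sqrt t-1)$ gives $(\sqrt t-1)^2\le t-1-\log t$. Since $\mathbb E\Gamma_s=I$,

$$\mathbb E\|\Gamma_s^{1/2}-I\|_F^2\le-\mathbb E\log\det\Gamma_s=\mathbb E\log\det M_{s-1}-\mathbb E\log\det M_s.$$

Sum over $s$, using $M_0=(1+\eta)\bar A$ and $M_n\succeq\eta\bar A$. □

Now let $x$ be uniform on $\{0,1\}^n$. Given a set $S$ of coordinates, a psd matrix $B$ and $y\in\{0,1\}^S$, define a seminorm on matrix-valued functions $T$ of $x$ by

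$$|T|_y^2=\mathbb E\big[\operatorname{tr}(BTAT^\top)\mid x_S=y\big]=\mathbb E\big[\|B^{1/2}TA^{1/2}\|_F^2\mid x_S=y\big].$$

Write $\mathbf 1$ for the all-ones vector. For $0<\eta\le1$, put

$$\kappa=72\eta^{-2}\log(1+1/\eta),\qquad C_1=2,\qquad C_r=(2^r-1)(2+4C_{r-1}).$$

**Lemma 3.3.** *Let $A$ be a psd-valued function on $\{0,1\}^n$ whose mean has rank at most $D$, and let $r\ge1$. There are matrices $T_S$, one for each $r$-set $S$ and depending only on the coordinates outside $S$, such that*

$$\sum_{|S|=r}\mathbb E\operatorname{rank}T_S\le\kappa^rD, \tag{2}$$

*and, for every $S$ and every psd $B$,*

$$|I-T_S|_{\mathbf 1}^2\le(2^r-1)\sum_{y\ne\mathbf 1}|I|_y^2+C_r\,\eta\sum_y|I|_y^2. \tag{3}$$

Thus, if $\operatorname{tr}(AB)$ is small whenever $x_S\neq\mathbf 1$, most of its value at $x_S=\mathbf 1$ is carried by the range of $T_S$. The same $T_S$ works for every $B$.

*Proof.* Fix $s$ and the values $x_{<s}$, and let $A^j=\mathbb E[A\mid x_{<s},x_s=j]$. In Lemma 3.2, $\Gamma_s$ equals $I+H$ when $x_s=1$ and $I-H$ when $x_s=0$, for a symmetric $H$ with eigenvalues in $(-1,1)$. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $\eta/3$. Set

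$$P_s=M_{s-1}^{1/2}\,\Pi\,M_{s-1}^{-1/2},$$

extended by zero on the kernel of $\bar A$. This matrix depends only on $x_{<s}$.

An eigenvalue $h>\eta/3$ contributes at least $\frac12(1-\sqrt{1-h})^2\ge\eta^2/72$ to the conditional mean of $\|\Gamma_s^{1/2}-I\|_F^2$. Hence

$$\sum_s\mathbb E\operatorname{rank}P_s\le\kappa D. \tag{4}$$

Every other eigenvalue satisfies $1+h\le(1+\eta)(1-h)$, so $(I-\Pi)(I+H)(I-\Pi)\preceq(1+\eta)(I-H)$. Multiplying on both sides by $M_{s-1}^{1/2}$ and dropping a psd term on the left gives

$$(I-P_s)A^1(I-P_s)^\top\preceq(1+\eta)(A^0+\eta\bar A). \tag{5}$$

Consider an $r$-set $S$ with least element $s$. Write $y=(y_s,y')$ and $F=\sum_y|I|_y^2$. Taking the trace of (5) against $B$ and averaging over $x_{<s}$ yields

$$\sum_{y'}|I-P_s|_{(1,y')}^2\le(1+\eta)\Big(\sum_{y'}|I|_{(0,y')}^2+\frac{\eta F}{2}\Big)\le\sum_{y'}|I|_{(0,y')}^2+2\eta F\le3F. \tag{6}$$

For $r=1$, take $T_{\{s\}}=P_s$. Then (4) and (6) prove the lemma.

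For $r\ge2$, we use induction. For each $s$ and each value of $x_{<s}$, apply the case $r-1$ to

$$x_{>s}\mapsto P_s\,A(x_{<s},1,x_{>s})\,P_s^\top,$$

whose mean has rank at most $\operatorname{rank}P_s$. Let $T'$ be the resulting matrix for $S\setminus\{s\}$, and put $T_S=T'P_s$. The inductive rank bound and (4) give (2).

Let $b=2^{r-1}-1\ge1$. Average the inductive form of (3) over $x_{<s}$, and use $|P_s|^2\le2|I|^2+2|I-P_s|^2$ together with (6). This gives

$$|(I-T')P_s|_{\mathbf 1}^2\le2b\sum_{y'\ne\mathbf 1}\Big(|I|_{(1,y')}^2+|I-P_s|_{(1,y')}^2\Big)+8C_{r-1}\eta F.$$

Now $I-T_S=(I-P_s)+(I-T')P_s$, and $(u+v)^2\le(1+2b)\big(u^2+v^2/(2b)\big)$ for all real $u,v$. Therefore

$$|I-T_S|_{\mathbf 1}^2\le(1+2b)\Big(\sum_{y'}|I-P_s|_{(1,y')}^2+\sum_{y'\ne\mathbf 1}|I|_{(1,y')}^2+4C_{r-1}\eta F\Big).$$

Since $1+2b=2^r-1$, substituting the middle bound of (6) proves (3). □

### 3.2. A Sharp Threshold

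The coefficient $2^r-1$ in (3) is precise enough to identify the exact shift at which a conjunction becomes cheap to represent.

**Theorem 3.4.** *Let $r\ge2$ and $\varepsilon_r=1/((2^r-1)^2-1)$. For a nonempty family $\mathcal H$ of $r$-subsets of $\{1,\dots,n\}$, consider the matrix with entries*

$$\varepsilon+\prod_{s\in S}x_s\qquad(S\in\mathcal H,\ x\in\{0,1\}^n).$$

*If $\varepsilon=(1-\gamma)\varepsilon_r$ with $0<\gamma\le1$, its psd rank is at least $c_r\gamma^{3r+1}|\mathcal H|$, where $c_r>0$ depends only on $r$. If $\varepsilon\ge\varepsilon_r$, its psd rank is at most $\sum_{i<r}\binom ni$.*

The psd rank is always at most $|\mathcal H|$, so for fixed $r$ and $\gamma$ the lower bound is optimal up to a constant. For the family of all $r$-sets, this is a pattern matrix in the sense of Lee et al. (2015). Its psd rank is $\Theta(n^r)$ for every fixed $0\le\varepsilon<\varepsilon_r$.

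*Proof.* Suppose the entries are $\operatorname{tr}(A_xB_S)$ with psd matrices of order $D$. Apply Lemma 3.3 with $\eta=\gamma/(3C_r)$. By (2), some $S\in\mathcal H$ has

$$p:=\Pr[T_S\ne0]\le\kappa^rD/|\mathcal H|.$$

The event $T_S=0$ is independent of $x_S$. On this event, $\operatorname{tr}(B_S(I-T_S)A(I-T_S)^\top)=1+\varepsilon$ whenever $x_S=\mathbf 1$. Thus (3) gives

$$(1+\varepsilon)(1-p)\le(2^r-1)^2\varepsilon+C_r\eta(1+2^r\varepsilon).$$

Here $1+\varepsilon-(2^r-1)^2\varepsilon=\gamma$ and $2^r\varepsilon\le1/2$. It follows that $(1+\varepsilon)p\ge\gamma/2$, and so $D\ge\gamma|\mathcal H|/(4\kappa^r)$. Since $\kappa\le72\eta^{-3}$, the lower bound follows.

For the upper bound, define $g$ on $\{0,1\}^r$ by

$$g(\mathbf 1)=(2^r-1)\sqrt{\varepsilon_r},\qquad g(y)=-(-1)^{r-|y|}\sqrt{\varepsilon_r}\quad(y\ne\mathbf 1),$$

where $|y|$ is the number of ones. Its top multilinear coefficient $\sum_y(-1)^{r-|y|}g(y)$ vanishes, and

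$$\varepsilon+\prod_i y_i=g(y)^2+(\varepsilon-\varepsilon_r).$$

Each row of the matrix is therefore a sum of squares of polynomials of degree below $r$. Take $A_x$ to be the outer product of the vector of multilinear monomials of degree below $r$. □

**Theorem 3.5.** *Let $0<\delta\le1/4$. For every graph and every $k\ge2$, a relaxation with gap $(1/4-\delta)W$ on Potts instances has size at least $c\,\delta^7|E|$.*

*Proof.* Choose a partition $V=V_1\cup V_2$ whose set $E'$ of crossing edges has $|E'|\ge|E|/2$. For $(s,t)\in E'$ with $s\in V_1$, give this edge weight one and all other edges weight zero. For $j\in\{0,1\}$, set $\theta_s(j)=-j$ and $\theta_t(j)=j$. Give all other labels potential $-2$ at $s$ and $t$, and set the remaining node potentials to zero.

This instance has $W=1$ and MAP value zero. On binary labelings its energy is $-2x_s(1-x_t)$. By Lemma 2.1, the matrix with entries

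$$\frac{1-4\delta}{8}+x_s(1-x_t)\qquad((s,t)\in E',\ x\in\{0,1\}^V)$$

has psd rank at most $N+1$. Complement the bits on $V_2$ and apply Theorem 3.4 with $r=2$, $\varepsilon_2=1/8$ and $\gamma=4\delta$. □

### 3.3. Dependence on the Number of Labels

To obtain the factor $k^2$, we let the metric vary. Suppose $k\ge4$, and put $q=\lfloor k/2\rfloor-1\ge k/5$. Choose disjoint sets of labels $\mathcal L_1$ and $\mathcal L_2$, each indexed by $\{0,1,\dots,q\}$. Extend each matrix $\phi\in\{0,1\}^{q\times q}$ by setting $\phi_{ab}=0$ when $a=0$ or $b=0$.

Let $d_\phi$ put distance $1+\phi_{ab}$ between label $a$ of $\mathcal L_1$ and label $b$ of $\mathcal L_2$, and distance one between all other distinct labels. This is a metric, because its nonzero values lie in $\{1,2\}$.

Fix a partition $V=V_1\cup V_2$ with crossing edges $E'$. For $e=(s,t)\in E'$ with $s\in V_1$, consider the energy

$$-d_\phi(x_s,x_t)-\mathbb I(x_s\notin\mathcal L_1)-\mathbb I(x_t\notin\mathcal L_2).$$

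Its MAP value is $-1$, and $W\le2$. Restrict attention to labelings that use $\mathcal L_i$ on $V_i$, and identify labels with their indices. If a relaxation has gap $\lambda W$ on these instances, Lemma 2.1 gives psd matrices of order $D=N+1$ with

$$\operatorname{tr}(A_xB_{e,\phi})=2\lambda+\phi_{x_sx_t}\qquad\big(x\in\{0,\dots,q\}^V\big). \tag{7}$$

**Theorem 3.6.** *For every graph and every $k\ge2$, a relaxation with gap $W/100$ on metric labeling has size at least $c|E|k^2$. This holds even if the gap is required only on instances with a single nonzero edge weight.*

The LP is exact on such instances. Hence, among relaxations whose value never exceeds the LP's by more than $W/100$, the LP has the smallest possible size up to a constant factor.

*Proof.* For $k\le3$, use the proof of Theorem 3.5. Otherwise take $|E'|\ge|E|/2$ and use (7) with $\varepsilon=2\lambda=1/50$. Let $\eta\le10^{-3}$ be an absolute constant, to be fixed below.

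Draw $x_s=\xi_sa_s$, where the $\xi_s$ are uniform bits and the $a_s$ are uniform in $\{1,\dots,q\}$, all independently. Apply Lemma 3.3 with $r=2$ to $\xi\mapsto\mathbb E[A_x\mid\xi]$. We obtain an edge $e=(s,t)\in E'$ and a matrix $T$, depending only on $\omega=\xi_{V\setminus e}$, with

$$\mathbb E\operatorname{rank}T\le\kappa^2D/|E'|.$$

Write $B_\phi=B_{e,\phi}$. For $a,b\in\{1,\dots,q\}$, let $\hat A=\mathbb E[A_x\mid\omega,x_s=a,x_t=b]$. Since $C_2=30$, inequality (3) shows that every $\phi$ satisfies

$$\mathbb E_{\omega,a,b}\|B_\phi^{1/2}(I-T)\hat A^{1/2}\|_F^2\le9\varepsilon+60\eta=:\delta\le\tfrac14.$$

From now on, take $\omega,a,b,\phi$ independent and uniform, and put $\psi=\|B_\phi^{1/2}T\hat A^{1/2}\|_F$. By (7) and the triangle inequality,

$$\mathbb E\big(\psi-\sqrt{\varepsilon+\phi_{ab}}\big)^2\le\delta.$$

Let $\delta_j^2$ be the conditional mean of this square given $\phi_{ab}=j$, and let $\psi_j^2=\mathbb E[\psi^2\mid\phi_{ab}=j]$. Then $\delta_0^2+\delta_1^2\le2\delta$, so

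$$\delta_0+\delta_1\le2\sqrt\delta,\qquad\psi_j\le\sqrt{\varepsilon+j}+\delta_j,\qquad\psi_0^2+\psi_1^2\le4.$$

We now exchange the roles of the two factors. For each $\omega$, apply Lemma 3.3 with $r=1$ to $\phi\mapsto T^\top B_\phi T$. This is a function of $q^2$ bits whose mean has rank at most $\operatorname{rank}T$. The resulting matrices $T'_{ab}$ do not depend on $\phi_{ab}$, and

$$p:=\Pr[T'_{ab}\ne0]\le\frac{\kappa^3D}{q^2|E'|}.$$

Use (3) for the coordinate $(a,b)$, with $\hat A$ in the role of $B$. Averaging over $\omega,a,b$ gives

$$\mathbb E\big[\psi^2\,\mathbb I(T'_{ab}=0)\mid\phi_{ab}=1\big]\le\psi_0^2+8\eta.$$

By the triangle inequality, the square root of the left side is at least $\sqrt{(1+\varepsilon)(1-p)}-\delta_1$. Consequently,

$$\sqrt{(1+\varepsilon)(1-p)}\le\sqrt\varepsilon+2\sqrt{9\varepsilon+60\eta}+\sqrt{8\eta}.$$

As $\eta\to0$, the right side tends to $7/\sqrt{50}<1$. Fix $\eta$ so that it is at most one. Then $p\ge1/51$, and so $D\ge q^2|E'|/(51\kappa^3)$. □

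## 4. Relaxations with Larger Gap

The guarantee of Ravikumar and Lafferty can be a large multiple of $W$ when there are many labels. In this range, size can be traded for accuracy by grouping labels.

**Theorem 4.1.** *For $1\le\lambda\le\sqrt k$, there is a convex QP of size $O(|E|k^2/\lambda^2)$ with gap $\lambda W$ on all instances. For $\lambda=\sqrt k$, the $kn$ node variables suffice.*

*Proof.* Let $h=\lfloor\lambda^2\rfloor$, and divide the labels into $\lceil k/h\rceil$ groups of size at most $h$. Represent the node potentials linearly, using one simplex of variables for each node. For each edge $(s,t)$, introduce two more simplices. Their coordinates $z(j,\beta)$ and $z'(\alpha,l)$ relax the indicators of $\{x_s=j,\,x_t\in\beta\}$ and $\{x_s\in\alpha,\,x_t=l\}$, where $\alpha$ and $\beta$ are groups.

Write $\theta_{st}=m+w\vartheta$, where $w$ is the range of $\theta_{st}$, $m$ is its midpoint, and $|\vartheta|\le1/2$. For $j\in\alpha$, let $u_j\in\mathbb R^\alpha$ be the $j$th unit vector multiplied by $h^{1/4}/\sqrt2$. Let

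$$v_{\alpha l}=\sqrt2\,h^{-1/4}\big(\vartheta(j,l)\big)_{j\in\alpha}.$$

These vectors have squared norm at most $\sqrt h/2$, and $\langle u_j,v_{\alpha l}\rangle=\vartheta(j,l)$. Use the edge objective

$$m+\frac w2\Big[\sum_{j,\beta}z(j,\beta)\|u_j\|^2+\sum_{\alpha,l}z'(\alpha,l)\|v_{\alpha l}\|^2-\sum_{\alpha,\beta}\Big\|\sum_{j\in\alpha}z(j,\beta)u_j-\sum_{l\in\beta}z'(\alpha,l)v_{\alpha l}\Big\|^2\Big].$$

This function is concave, equals $\theta_{st}$ at every labeling, and is at most $m+w\sqrt h/2$ on the feasible set. A labeling that maximizes all node potentials receives at least $m-w/2$ from the edge. The gap is therefore at most $(\sqrt h+1)W/2\le\lambda W$.

There are $kn+2|E|k\lceil k/h\rceil$ variables, each with one inequality. When $h=k$ there is a single group, and $z,z'$ can be identified with the node variables. □

The lower bound needs a different argument, since the entries of (7) are no longer close to zero. We first show that a factorization for one edge yields a short description of a random sign matrix. This follows the pattern of lower bounds for random access codes (Ambainis et al., 2002), with inner products estimated by random projection as in Kremer et al. (1999).

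**Lemma 4.2.** *Let $\sigma\in\{\pm1\}^{q\times q}$ and $a,b\in\{1,\dots,q\}$ be independent and uniform. Let $B_\sigma$ be psd matrices. For $i=1,2$, let $R^i_{ab}=X^i_a+Y^i_b+Z^i_{ab}$ be matrices of a common shape, with no summand depending on $\sigma$. Suppose that, for some real $\mu$,*

$$\mathbb E\Big(\operatorname{tr}\big((R^1_{ab})^\top B_\sigma R^2_{ab}\big)-\mu-\sigma_{ab}\Big)^2\le\frac1{100}. \tag{8}$$

*Suppose also that $\alpha\ge1$ and $\beta>0$ satisfy, for both $i$,*

$$\mathbb E\|B_\sigma^{1/2}X^i_a\|_F^2,\ \ \mathbb E\|B_\sigma^{1/2}Y^i_b\|_F^2,\ \ \mathbb E\|B_\sigma^{1/2}R^i_{ab}\|_F^2\ \le\alpha,\qquad \mathbb E\operatorname{tr}B_\sigma\cdot\mathbb E\|Z^i_{ab}\|_F^2\le\alpha\beta.$$

*Then $q^2\le C\alpha^2(q+\beta)$.*

*Proof.* Put $\tau=\mathbb E\operatorname{tr}B_\sigma/\beta$, which is positive by (8). A sender who knows $\sigma$ draws $w\sim\mathcal N(0,B_\sigma)$. An independent standard Gaussian vector $g$ is public. The sender transmits

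- the vector $\tilde w=w+\mathcal N(0,\tau I)$, and
- the $4q$ numbers $w^\top X^i_ag$ and $w^\top Y^i_bg$, each with independent $\mathcal N(0,\alpha)$ noise added.

The mutual information between $\sigma$ and this message, given $g$, is at most the expected relative entropy of the message given $(w,g)$ from pure noise. That quantity is at most

$$\frac{\mathbb E\|w\|^2}{2\tau}+\frac{4q\alpha}{2\alpha}=\frac\beta2+2q.$$

For each $(a,b)$ and $i$, the receiver adds $\tilde w^\top Z^i_{ab}g$ to the two corresponding noisy numbers. Call the result $\rho^i_{ab}$. Then

$$\mathbb E[\rho^1_{ab}\rho^2_{ab}\mid\sigma,a,b]=\operatorname{tr}\big((R^1_{ab})^\top B_\sigma R^2_{ab}\big)+\tau\operatorname{tr}\big((Z^1_{ab})^\top Z^2_{ab}\big),$$

and the receiver knows the last term. Also $\mathbb E(\rho^i_{ab})^2\le4\alpha$. By Markov's inequality, for at least $9/10$ of the triples $(\sigma,a,b)$, both conditional second moments are at most $80\alpha$.

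Given such a triple, each $\rho^i_{ab}$ is a polynomial of degree at most two in Gaussian variables. Its $L^4$ norm is therefore at most three times its $L^2$ norm, by hypercontractivity (O'Donnell, 2014). So the product $\rho^1_{ab}\rho^2_{ab}$ has conditional variance $O(\alpha^2)$.

Repeat the transmission independently $O(\alpha^2)$ times and average the products. By Chebyshev's inequality, for these triples the sampling error is less than $1/2$ with probability at least $9/10$. The error inside (8) is less than $1/2$ with probability at least $24/25$. After subtracting $\mu$ and the known term, the receiver recovers $\sigma_{ab}$ by taking the sign, with average error probability below $1/4$.

The entries of $\sigma$ are independent, so Fano's inequality and concavity of entropy show that the messages carry at least $cq^2$ information about $\sigma$. They carry at most $C\alpha^2(q+\beta)$. □

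To use this lemma on a general graph, we replace $A_x$ by a product of low-degree functions. Reducing to logarithmic degree and then choosing a random set of coordinates is the strategy of Lee et al. (2015). The version below preserves all pairwise conditional means exactly. A function has *degree at most $\ell$* if it is a sum of functions of at most $\ell$ coordinates each.

**Lemma 4.3.** *Let $x$ be uniform on $\{1,\dots,q\}^V$. Let $A_x$ be psd matrices of a common order at most $D$, where $D\ge2$, and each of trace $\Lambda$. There are matrix-valued functions $R^1,R^2$ of degree at most $\ell=2\lceil\log_2D\rceil$, with $\mathbb E\|R^i\|_F^2\le2\Lambda$, such that for all $s,t$ and all symmetric $B$,*

$$\mathbb E\big[\operatorname{tr}((R^1)^\top BR^2)\mid x_s,x_t\big]=\mathbb E\big[\operatorname{tr}(A_xB)\mid x_s,x_t\big].$$

*Proof.* Give matrix-valued functions the inner product $\langle F,F'\rangle=\mathbb E\operatorname{tr}(F^\top F')$. Let $\mathcal P$ be the subspace of symmetric-valued functions of degree at most two. Let $\mathcal K$ consist of the projections onto $\mathcal P$ of all products $R^2(R^1)^\top$ whose factors obey the stated degree and norm bounds, with any number of columns.

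The set $\mathcal K$ is convex and compact. Indeed, expand each pair of corresponding columns in an orthonormal basis, and sum the outer products of the coefficient vectors. This exhibits $\mathcal K$ as a linear image of the psd matrices whose two diagonal blocks have trace at most $2\Lambda$.

It suffices to show that $\mathcal K$ contains the projection of $A$. Take any nonzero $F\in\mathcal P$. Put $u=\mathbb E\|F\|_{\mathrm{op}}$, so that $\langle F,A\rangle\le\Lambda u$. Let $m_j=\mathbb E\operatorname{tr}F^{2j}$ and $p=\ell/2$. Since $m_0\le D\le2^p$ and $m_p\ge u^{2p}$, some $j<p$ has $m_{j+1}/m_j\ge u^2/2$. The functions

$$R^1=\sqrt{2\Lambda/m_j}\,F^j,\qquad R^2=\sqrt{2\Lambda/m_{j+1}}\,F^{j+1}$$

obey the bounds, and

$$\langle F,R^2(R^1)^\top\rangle=2\Lambda\sqrt{m_{j+1}/m_j}\ge\Lambda u.$$

So no hyperplane strictly separates the projection of $A$ from $\mathcal K$. □

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds for $1\le\lambda\le c\sqrt k$. On a graph of maximum degree $\Delta$, every relaxation with gap $\lambda W$ on metric labeling has size at least*

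$$\frac{c\,|E|k^2}{\lambda^2\,\min\{\Delta,\ \log^2(|E|k)\}}.$$

*Proof.* In (7), restrict the labels to $\{1,\dots,q\}$, substitute $\sigma=2\phi-1$, and double the matrices $B$. With $\Lambda=4\lambda+1$, this gives

$$\operatorname{tr}(A_xB_{e,\sigma})=\Lambda+\sigma_{x_sx_t}\qquad(e=(s,t)\in E'). \tag{9}$$

For small enough $c$, the hypothesis forces $q\ge10$. We derive two inequalities from (9).

First, take a matching with $\nu\ge|E|/(2\Delta)$ edges, and a partition that all of them cross. Fix the labels of unmatched nodes. Apply Lemma 3.2 with $\eta=1$, treating the uniform pair of labels on each matching edge as one variable. For some edge $e$ and some values of the earlier variables, the matrices $\Gamma_{ab}$ at this step satisfy

$$\mathbb E_{a,b}\|\Gamma_{ab}^{1/2}-I\|_F^2\le D/\nu.$$

Let $M$ be the martingale value before the step, and set $B_\sigma=M^{1/2}B_{e,\sigma}M^{1/2}$. If $\bar\sigma$ is the average entry of $\sigma$, then

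$$\operatorname{tr}(B_\sigma\Gamma_{ab})=2\Lambda+\sigma_{ab}+\bar\sigma,\qquad\mathbb E\bar\sigma^2=q^{-2},\qquad\mathbb E\operatorname{tr}B_\sigma=2\Lambda.$$

Lemma 4.2 applies with $R^i_{ab}=\Gamma_{ab}^{1/2}$, $X^i_a=I$, $Y^i_b=0$, $\alpha=\mu=2\Lambda$ and $\beta=D/\nu$. Hence

$$q^2\le C\Lambda^2\big(q+D\Delta/|E|\big). \tag{10}$$

Second, take a partition with $|E'|\ge|E|/2$, and let $e$ be uniform in $E'$. Restrict to the range of $\mathbb E_{e,\sigma}B_{e,\sigma}$ and change basis so that this mean is the identity. Then (9) gives $\operatorname{tr}A_x=\Lambda$, and Lemma 4.3 supplies $R^1$ and $R^2$.

Write their orthogonal (Efron–Stein) decompositions as $R^i=\sum_{|U|\le\ell}R^i_U$. For $e=(s,t)$, put

$$X^i=\sum_{U\not\ni t}R^i_U,\qquad Y^i=\sum_{U\ni t,\ U\not\ni s}R^i_U,\qquad Z^i=\sum_{U\supseteq e}R^i_U.$$

Then $X^i$ does not depend on $x_t$, and $Y^i$ does not depend on $x_s$. A set of at most $\ell$ nodes contains at most $\ell^2/2$ edges. Averaging over $e$, $\sigma$ and $x$, we therefore have

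$$\mathbb E\|Z^i\|_F^2\le\frac{\Lambda\ell^2}{|E'|},\qquad\mathbb E\|B_{e,\sigma}^{1/2}R^i\|_F^2\le2\Lambda,\qquad\mathbb E\operatorname{tr}B_{e,\sigma}\le D.$$

By Markov's inequality, some edge satisfies all five bounds with the right sides multiplied by six. Fix this edge. By orthogonality, its bound for $B_{e,\sigma}^{1/2}R^i$ also holds for $B_{e,\sigma}^{1/2}X^i$ and $B_{e,\sigma}^{1/2}Y^i$.

For each $(a,b)$, place the matrices $R^i(x)$ with $(x_s,x_t)=(a,b)$ side by side, in a fixed order of the remaining labels, and multiply by $q^{-(n-2)/2}$. Call the result $R^i_{ab}$, and do the same for the three summands. By Lemma 4.3 and (9), the left side of (8) vanishes for $\mu=\Lambda$. Lemma 4.2 applies with $\alpha=12\Lambda$ and $\beta=3D\ell^2/|E'|$, giving

$$q^2\le C\Lambda^2\big(q+D\ell^2/|E|\big). \tag{11}$$

For small enough $c$, we have $C\Lambda^2q\le q^2/2$ in both (10) and (11). Thus $D\min\{\Delta,\ell^2\}=\Omega(|E|k^2/\lambda^2)$. If $D\le|E|k^2$, then $\ell=O(\log(|E|k))$ and the theorem follows. If $D>|E|k^2$, it holds already. □

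Together, Theorems 4.1 and 4.4 give optimal size $\Theta(nk^2/\lambda^2)$ on grids for $1\le\lambda\le c\sqrt k$. On the complete graph with $k$ sufficiently large, they show an abrupt change. Gap $\sqrt k\,W$ is possible with $kn$ variables, while a small constant multiple of that gap requires size $\Omega(kn^2/\log^2(kn))$.

## 5. Conclusions

This paper has bounded how far the additive guarantee of a compact quadratic relaxation can be improved when the feasible set is fixed in advance. For binary metric labeling, the constant $1/4$ attained by the Ravikumar–Lafferty program cannot be lowered by any quadratic or semidefinite relaxation of size $o(|E|)$. For general metrics, coming within $W/100$ of the LP requires a constant fraction of its size. For gaps between $W$ and $c\sqrt k\,W$, grouping labels is optimal up to a constant on graphs of bounded degree. On general graphs our bound in this range loses a squared logarithm, which we have not been able to remove.

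The bounds concern the value of a relaxation, and make no claim about running time or the quality of a particular rounding. The hard instances have one nonzero edge weight, so they are easy for a formulation built after the weights are known. The factor $k^2$ likewise uses the requirement that one feasible set serve all metrics. For the Potts metric alone, the LP of Kleinberg and Tardos (1999) has size $O(|E|k)$.
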